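\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Call}{C_{\mathrm{all}}}
\newcommand{\Ccrit}{C_{\mathrm{crit}}}

\begin{document}

\title{\textbf{Completeness of Non-Kernel Criteria and Minimaxity of the Functional Density Power Divergence Class for Bounded Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional density power divergences (FDPDs) of Ray, Pal, Kar and Basu can be minimized from data without a density estimate. We determine what other procedures can gain over such non-kernel methods when no smoothness is assumed. Densities are defined on $[0,1]$ and bounded away from zero and infinity, and models are finite. An estimator has factor $C$ if, uniformly over true densities and models with given bounds, its divergence from the truth is at most $C$ times that of the best model element, plus a vanishing error. For every divergence that depends continuously on the joint law of the two densities, we prove that any factor attained by minimizing a model-independent criterion, kernel-based or not, is also attained by a non-kernel criterion. If the divergence has no plateau, factor one is attainable exactly when the divergence is itself non-kernel. We then take as loss a generalized alpha-beta divergence with exponents $A,B>0$, $A+B=1+\alpha>1$, and any FDPD generator. The best factor among all criteria is exactly $\max\{B/(\alpha A),\alpha A/B\}$, and the minimum FDPD estimator attains it for all $A$ at once. For the logarithmic and bridge generators, no estimator with values in the model does better. For the identity generator we also find the exact factor over all such estimators, which can be smaller.
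\end{abstract}

\section{Introduction}

A divergence singles out the element of a model that is closest to the true density, and minimum divergence estimation tries to find that element from a sample. For most divergences this is done by first smoothing the data~\cite{Beran,BL}. The density power divergence (DPD) of~\cite{BHHJ} and the logarithmic density power divergence (LDPD) of~\cite{JHHB,FE} need only sample averages. Divergences of this kind are called non-kernel or decomposable~\cite{JB,BTV}. Ray, Pal, Kar and Basu~\cite{RPKB} placed both in the functional density power divergence (FDPD) class and identified all its generators. They pointed to the non-kernel property as its practical advantage, and left open how good the resulting procedures are.

Existing descriptions of non-kernel divergences start from a formula. Jana and Basu~\cite{JB} treat a single smooth integral, and Kanamori and Fujisawa~\cite{KF} treat smooth, affine invariant functions of two integrals. Such results do not say whether a divergence of another form could be minimized by other means, or what is lost by using only non-kernel methods. The question is concrete for the FDPD. It is the slice $A=1$ of the generalized alpha-beta family~\cite{GAB,GAB2}, whose cross term is $\int g^Af^B$. The other members, which include the S-divergences~\cite{Sdiv} and their logarithmic versions~\cite{LSD}, are usually fitted to continuous data through a density estimate.

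We measure an estimator by its approximation factor, as is customary in hypothesis selection. For total variation, the best factor of an estimator with values in the model is $3$~\cite{Yat,BKM}. For squared Hellinger distance and two candidates, the lower bound $2+\sqrt2$ is proved in~\cite{MBS}, and the test of~\cite{Bar} gives the upper bound $3+2\sqrt2$. These losses are single integrals. We know of no corresponding theory for nonlinear functions of several integrals.

Our aim is to supply that theory for finite models and for densities bounded away from zero and infinity. We first consider arbitrary divergences that depend continuously on the joint law of the two densities. Non-kernel criteria form a complete class: they attain every factor that any criterion attains (Proposition~\ref{complete}). Under a no-plateau condition, factor one characterizes the non-kernel divergences (Proposition~\ref{one}). We then turn to generalized alpha-beta losses with $A,B>0$ and $A+B>1$. For every generator in the class of~\cite{RPKB}, the FDPD is a minimax criterion for all the corresponding losses simultaneously (Propositions~\ref{upper} and~\ref{minimax}). Propositions~\ref{logcase} and~\ref{idcase} compare it with estimators that do not minimize a criterion.

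\section{The FDPD and the Generalized Alpha-Beta Divergence}\label{sec2}

The sample space is $[0,1]$ with Lebesgue measure $\mu$. By a measure isomorphism, everything below holds equally on a unit cube of any dimension. For an integer $K\ge2$, let $\cP_K$ be the set of probability densities with values in $[1/K,K]$, and let $\cP=\bigcup_K\cP_K$. We regard densities as random variables on $([0,1],\mu)$. A \emph{step} function is one with finitely many values. The \emph{cells} of a finite family of step functions are their joint level sets.

\begin{definition}
A divergence $D:\cP\times\cP\to[0,\infty)$ is \emph{density-based} if $D(g_m,f_m)\to D(g,f)$ whenever all these densities lie in one $\cP_K$ and $(g_m,f_m)$ converges in law to $(g,f)$.
\end{definition}

This covers every divergence that is a continuous function of finitely many integrals $\int c(g,f)$ with $c$ continuous. Two consequences will be used repeatedly. First, $D(g,f)$ depends only on the law of $(g,f)$. Every law on $[1/K,K]^r$ with unit means is the joint law of $r$ members of $\cP_K$, so we may specify densities through their joint law and use auxiliary randomness in doing so. Second, the set of these laws is compact. Hence $D$ is bounded on $\cP_K\times\cP_K$ and uniformly continuous there for the $L_1$ distance.

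Fix $\alpha>0$. Call $\varphi:(0,\infty)\to\mathbb R$ a \emph{generator} if $\psi(x)=\varphi(e^x)$ is convex and strictly increasing. This is the condition which, by~\cite{RPKB}, characterizes the FDPD class on the real line. For $0<A<1+\alpha$ put
$$B=1+\alpha-A,\qquad p=\frac{1+\alpha}{A},\qquad q=\frac{1+\alpha}{B},$$
so that $1/p+1/q=1$, and define
\begin{equation}\label{DA}
D_A(g,f)=\frac1p\,\varphi\Big(\int g^{1+\alpha}\Big)+\frac1q\,\varphi\Big(\int f^{1+\alpha}\Big)-\varphi\Big(\int g^Af^B\Big).
\end{equation}
Up to a positive constant, this is the generalized alpha-beta divergence of~\cite{GAB}, and $D_1$ is the FDPD. The identity generator gives the S-divergences, with the DPD at $A=1$. The logarithm gives the logarithmic S-divergences, with the LDPD at $A=1$. Given a sample $X_1,\dots,X_n$ from $g$, the minimum FDPD estimator minimizes
\begin{equation}\label{fdpdcrit}
\frac{\alpha}{1+\alpha}\,\varphi\Big(\int f^{1+\alpha}\Big)-\varphi\Big(\frac1n\sum_{i=1}^nf^\alpha(X_i)\Big).
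\end{equation}

\section{Criteria and Approximation Factors}

A \emph{model} is a finite set $\cF\subset\cP$. An \emph{estimator} is a rule, possibly randomized, which receives $\cF$ and the sample and returns an element $\hat f$ of $\cF$.

A \emph{criterion} is a real function $Q(X_1,\dots,X_n;f)$, measurable in the sample, which does not depend on the other elements of the model. Its estimator minimizes $Q$ over $\cF$, and a guarantee for it must hold for all minimizers. Nothing else is required of $Q$. It may be any divergence between $f$ and any density estimate computed from the sample, and $f$ may be smoothed as well. A criterion is \emph{non-kernel} if it is a function of
$$\int v(f)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n v(f(X_i))$$
for some continuous $v$ with values in a Euclidean space. The criterion~(\ref{fdpdcrit}) is of this form.

\begin{definition}\label{factor}
A class of estimators \emph{attains the factor} $C\ge1$ for $D$ if, for all $K$, $M$ and $\varepsilon>0$, there are a sample size $n$ and an estimator in the class such that
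$$\mathbb P_g\Big(D(g,\hat f)>C\min_{f\in\cF}D(g,f)+\varepsilon\Big)\le\varepsilon$$
for all $g\in\cP_K$ and all $\cF\subset\cP_K$ with $|\cF|\le M$. We write $\Call(D)$ and $\Ccrit(D)$ for the infima of the factors attained by arbitrary estimators and by criteria, respectively.
\end{definition}

Clearly $1\le\Call\le\Ccrit\le\infty$. A finite infimum is itself attained, because $D$ is bounded on $\cP_K\times\cP_K$.

\begin{definition}
The \emph{profile} $\Pi(g,f)$ is the pair formed by the law of $f$ under $\mu$ and the law of $f$ under $g\,d\mu$. The divergence $D$ is \emph{non-kernel} if there is a real function $S$ on profiles such that, for all $g,f,f'\in\cP$,
$$D(g,f)<D(g,f')\iff S(\Pi(g,f))<S(\Pi(g,f')).$$
\end{definition}

The first component of the profile is known, and the second is the law of the observable $f(X_1)$. The FDPD is non-kernel in this sense. Both factors in Definition~\ref{factor} are governed by the following finite configurations.

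\begin{definition}
A \emph{$C$-cycle} consists of step densities $h,f_1,\dots,f_m,g_1,\dots,g_m\in\cP$ such that, with $f_{m+1}=f_1$, for every $j$:
\begin{itemize}
\item[(a)] $D(g_j,f_j)>C\,D(g_j,f_{j+1})$;
\item[(b)] $g_j$ and $h$ give the same mass to each cell of $(f_j,f_{j+1})$.
\end{itemize}
The cycle is \emph{strong} if (b) holds for each cell of $(f_1,\dots,f_m)$.
\end{definition}

A $C$-cycle prevents criteria from attaining $C$, and a strong one prevents all estimators from doing so. This is Lemma~\ref{shuffle} in the Appendix.

\section{Characterization of the non-kernel family}

We begin by showing that any guarantee available to a criterion is available without smoothing. The passage from the absence of cycles to a numerical ranking is familiar from revealed preference theory~\cite{Richter}. Here the ranking must also survive sampling error.

\begin{proposition}\label{complete}
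Let $D$ be density-based and let $C\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] Criteria attain the factor $C$.
\item[(ii)] There is no $C$-cycle.
\item[(iii)] Non-kernel criteria attain the factor $C$.
\end{itemize}
\end{proposition}

\begin{proof}
Trivially (iii) implies (i), and (i) implies (ii) by Lemma~\ref{shuffle}. Assume (ii), and fix $K,M,\varepsilon$.

Choose $\eta\in(0,1)$ so that moving each argument by at most $5K\eta$ in $L_1$, within $\cP_{4K}$, changes $D$ by less than $\varepsilon/(2C)$. Take a grid $1/K=t_1<\dots<t_L=K$ of mesh at most $\eta$. Let $v=(v_1,\dots,v_L)$ be its piecewise linear hat functions, so that $\sum_lv_l(t)=1$ and $\sum_lt_lv_l(t)=t$ on $[1/K,K]$. Let $\mathcal A$ be the set of pairs $(\lambda,\gamma)$ of probability vectors of length $L$ with $\sum_lt_l\lambda_l=1$, equipped with the maximum norm. For $g,f\in\cP_K$ put
$$V(g,f)=\Big(\int v(f),\int v(f)\,g\Big)\in\mathcal A .$$
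Fix $R^\circ=(\lambda^\circ,\lambda^\circ)\in\mathcal A$ with all entries positive, set $\delta=\eta\min_l\lambda^\circ_l/6$, and take a finite $\delta$-net of $\mathcal A$. For net points $R,R'$, draw an arrow $R\to R'$ if some $g,f,f'\in\cP_K$ satisfy
\begin{equation}\label{arrow}
D(g,f)>C\,D(g,f')+\varepsilon,\qquad |V(g,f)-R|\le2\delta,\qquad|V(g,f')-R'|\le2\delta .
\end{equation}

We claim that this graph has no directed cycle, and in particular no loop. Consider a triple as in~(\ref{arrow}). Round its three coordinates independently to the grid, sending a value $t$ to $t_l$ with probability $v_l(t)$. This preserves the unit means, $V(g,f)$ and $V(g,f')$. Next define
$$(\lambda,\gamma)=R^\circ+\frac{1-\eta}{\eta}\big(R-V(g,f)\big),\qquad(\lambda',\gamma')=R^\circ+\frac{1-\eta}{\eta}\big(R'-V(g,f')\big).$$
By the choice of $\delta$, both points lie in $\mathcal A$, and all ratios $\gamma_l/\lambda_l$ and $\gamma'_l/\lambda'_l$ lie in $[1/2,2]$. Consider the triple which takes the value
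$$\Big(\frac{\gamma_k\gamma'_l}{\lambda_k\lambda'_l},\,t_k,\,t_l\Big)\quad\text{with probability }\lambda_k\lambda_l'.$$
It has unit means, and its two values of $V$ are $(\lambda,\gamma)$ and $(\lambda',\gamma')$. Mix the law of the rounded triple with this law, with weights $1-\eta$ and $\eta$. We obtain step densities $\tilde g,\tilde f,\tilde f'\in\cP_{4K}$, which can be coupled to lie within $5K\eta$ of $g,f,f'$ in $L_1$. Therefore
$$D(\tilde g,\tilde f)>C\,D(\tilde g,\tilde f'),\qquad V(\tilde g,\tilde f)=(1-\eta)R+\eta R^\circ,\qquad V(\tilde g,\tilde f')=(1-\eta)R'+\eta R^\circ .$$
Since $\tilde f$ and $\tilde f'$ take values in the grid, $V$ determines their profiles. The profiles belonging to consecutive arrows thus match exactly. By Lemma~\ref{closing}, a directed cycle would yield a $C$-cycle. This proves the claim.

We can now number the net points so that each arrow leads to a strictly smaller number. Define $Q(X_1,\dots,X_n;f)$ as the number of the first net point nearest to
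$$\hat V(f)=\Big(\int v(f),\frac1n\sum_{i=1}^nv(f(X_i))\Big)\in\mathcal A .$$
This is a non-kernel criterion. By Hoeffding's inequality, with probability at least $1-2LMe^{-2n\delta^2}$ we have $|\hat V(f)-V(g,f)|\le\delta$ for all $f\in\cF$. On this event let $f'$ minimize $D(g,\cdot)$ over $\cF$. If $D(g,f)>C\,D(g,f')+\varepsilon$, then an arrow leads from the net point of $f$ to that of $f'$, so $f$ does not minimize $Q$. Taking $n$ large gives (iii).
\end{proof}

Next we identify the divergences that can be minimized with no loss of a factor. Say that $D$ has \emph{no plateau} if for all $g,f\in\cP$ there are densities $f^{(m)}$, all in one $\cP_K$, with $\mu(f^{(m)}\ne f)\to0$ and $D(g,f^{(m)})>D(g,f)$. In words, any fit can be made worse by altering it on a small set.

\begin{proposition}\label{one}
Let $D$ be density-based and have no plateau. Then $\Call(D)=1$ if and only if $D$ is non-kernel. In that case non-kernel criteria attain the factor one.
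\end{proposition}

\begin{proof}
If $D$ is non-kernel, a $1$-cycle would give $S(\Pi(h,f_j))>S(\Pi(h,f_{j+1}))$ for every $j$, which is impossible. Proposition~\ref{complete} then applies.

Conversely, let $\Call(D)=1$. By Lemma~\ref{shuffle} there is no strong $1$-cycle. Take $g,g',f_1,f_2\in\cP$, let $\mathcal B=\sigma(f_1,f_2)$, and suppose that $\mathbb E[g\mid\mathcal B]=\mathbb E[g'\mid\mathcal B]$ under $\mu$. We first show that
\begin{equation}\label{same}
D(g,f_1)<D(g,f_2)\iff D(g',f_1)<D(g',f_2).
\end{equation}
If not, we may assume by symmetry that $D(g,f_1)\ge D(g,f_2)$ and $D(g',f_1)<D(g',f_2)$. Take $f^{(m)}$ from the no-plateau condition at $(g,f_1)$, and $K$ such that all these densities lie in $\cP_K$. Put $E_m=\{f^{(m)}=f_1\}$ and
$$r_m=\frac{\mathbb E[g\mathbf 1_{E_m}\mid\mathcal B]}{\mathbb E[g'\mathbf 1_{E_m}\mid\mathcal B]},\qquad g_m=r_mg'\mathbf 1_{E_m}+g\mathbf 1_{E_m^c},$$
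with $0/0=1$. Every set in $\sigma(f^{(m)},f_2)$ agrees on $E_m$ with a set in $\mathcal B$, so $g_m$ and $g$ give it the same mass. Also $K^{-2}\le r_m\le K^2$ and $r_m\to1$ in measure. Hence $g_m\in\cP_{K^3}$ and $g_m\to g'$ in $L_1$. For large $m$ we get
$$D(g,f^{(m)})>D(g,f_2),\qquad D(g_m,f_2)>D(g_m,f^{(m)}).$$
Average $f^{(m)}$ and $f_2$ over a fine finite partition in $\sigma(f^{(m)},f_2)$, and average $g$ and $g_m$ over a fine refinement of it. The strict inequalities persist, and we have a strong $1$-cycle of length two. This contradiction proves~(\ref{same}).

Let $\mathcal Q_K=\{\Pi(g,f):g\in\cP_K,\ f\in\cP\}$. Given $g\in\cP_K$, use independent randomness to round it to a density $b$ with values in $\{1/K,K\}$ and conditional mean $g$. Then $\Pi(b,f)=\Pi(g,f)$. As $b$ has only two values, $\mu(b=K,f\in E)$ is determined by $\mu(f\in E)$ and $\int_{\{f\in E\}}b$. Thus the profile determines the law of $(b,f)$, and
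$$\Psi_K(\Pi(g,f))=D(b,f)$$
defines a function on $\mathcal Q_K$. Applying~(\ref{same}) with $g'=b$ gives
\begin{equation}\label{psiK}
D(g,f)<D(g,f')\iff\Psi_K(\Pi(g,f))<\Psi_K(\Pi(g,f')),\qquad g\in\cP_K .
\end{equation}

It remains to remove the dependence on $K$. The law of $b$ is fixed by its unit mean. So any two members of $\mathcal Q_K$ can be written as $\Pi(b,f)$ and $\Pi(b,f')$ with the same $b$, by taking $f$ and $f'$ conditionally independent given $b$. Using~(\ref{psiK}) with $g=b$ and with $K'>K$ in place of $K$, we see that $\Psi_K$ and $\Psi_{K'}$ order $\mathcal Q_K$ alike. These orders therefore define a total preorder $\preceq$ on all profiles. Set
$$S(P)=\sum_{K\ge2}2^{-K}\sup\{\arctan\Psi_K(P'):P'\in\mathcal Q_K,\ P'\preceq P\},$$
with $\sup\emptyset=0$. Each term is non-decreasing in $P$, and the $K$th term is strictly increasing on $\mathcal Q_K$. Hence $S$ represents $\preceq$, and $D$ is non-kernel by~(\ref{psiK}).
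\end{proof}

\begin{remark}
Ray et al.~\cite{RPKB} suggested that the characterization in~\cite{JB} might be freed from its smoothness conditions. Proposition~\ref{one} assumes neither differentiability nor any integral form, and it derives the non-kernel structure from a statistical requirement.
\end{remark}

\section{Minimaxity of the FDPD family}

Proposition~\ref{complete} does not name an optimal criterion. For the losses~(\ref{DA}) we show that the FDPD is one. Throughout this section $\alpha>0$, $0<A<1+\alpha$, and
$$\kappa_A=\max\Big\{\frac{B}{\alpha A},\frac{\alpha A}{B}\Big\}.$$
The upper bound rests on the comparison~(\ref{sandwich}) below. For $\varphi=\log$, this is the known comparison of R\'enyi divergences with orders in $(0,1)$~\cite{vEH}, applied to the normalized versions of $g^{1+\alpha}$ and $f^{1+\alpha}$.

\begin{proposition}\label{upper}
Let $\varphi$ be a generator with Lipschitz constant $\Lambda$ on $[K^{-\alpha},K^\alpha]$. Let $g\in\cP_K$, $\cF\subset\cP_K$, $|\cF|\le M$ and $0<\beta<1$. With probability at least $1-\beta$, every minimizer $\hat f$ of~(\ref{fdpdcrit}) over $\cF$ satisfies, for all $A\in(0,1+\alpha)$,
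$$D_A(g,\hat f)\le\kappa_A\min_{f\in\cF}D_A(g,f)+\max\Big\{A,\frac B\alpha\Big\}\Lambda K^\alpha\sqrt{\frac{2\log(2M/\beta)}{n}} .$$
\end{proposition}

\begin{proof}
The function $A\mapsto\log\int g^Af^{1+\alpha-A}$ is convex by H\"older's inequality, and $\psi$ is convex and increasing. So $A\mapsto D_A(g,f)$ is concave on $[0,1+\alpha]$, and it vanishes at both ends. Consequently $D_A/A$ is non-increasing and $D_A/B$ is non-decreasing in $A$. Comparison with $A=1$ gives
\begin{equation}\label{sandwich}
\min\{A,B/\alpha\}\,D_1\le D_A\le\max\{A,B/\alpha\}\,D_1 .
\end{equation}
By Hoeffding's inequality, with probability at least $1-\beta$ each of the averages in~(\ref{fdpdcrit}) is within $u=K^\alpha\sqrt{\log(2M/\beta)/(2n)}$ of its mean. Then $D_1(g,\hat f)\le D_1(g,f)+2\Lambda u$ for all $f\in\cF$. Now apply~(\ref{sandwich}) to both sides.
\end{proof}

The estimator in Proposition~\ref{upper} makes no use of $A$. Nevertheless, a criterion designed for the loss $D_A$ cannot improve its factor. For the lower bounds we work with non-negative step functions $G,F$ on a bounded interval, and write
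$$d(s,t)=\frac{s^{1+\alpha}}p+\frac{t^{1+\alpha}}q-s^At^B,\qquad\Delta(G,F)=\int d(G,F).$$
We write $\Delta_{\log}(G,F)$ for the expression~(\ref{DA}) with $\varphi=\log$. Lemma~\ref{embed} converts such functions into densities.

\begin{proposition}\label{minimax}
For every generator $\varphi$ and every $A\in(0,1+\alpha)$, we have $\Ccrit(D_A)=\kappa_A$.
\end{proposition}

\begin{proof}
By Proposition~\ref{upper} and Lemma~\ref{shuffle}, it suffices to construct a $C$-cycle whenever $1\le C<\kappa_A$. We find two candidates with the same profile whose losses differ by a factor larger than $C$.

Fix $\rho>1$ and an integer $N\ge1$. Lay end to end intervals $E_0,\dots,E_N$ and $Z_1,\dots,Z_N$, with lengths $|E_k|=\rho^{-k}$ and $|Z_k|=(\rho-1)\rho^{-k}$. Define three functions by the following table.
$$\begin{array}{c|ccc}
&E_k\ (k<N)&E_N&Z_k\\\hline
G&\rho^k&\rho^N&0\\
F&\rho^k&\rho^N&\rho^k\\
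F'&\rho^{k+1}&1&1
\end{array}$$
For $1\le k\le N$, the sets $\{F=\rho^k\}=E_k\cup Z_k$ and $\{F'=\rho^k\}=E_{k-1}$ both have length $\rho^{1-k}$. The sets $\{F=1\}$ and $\{F'=1\}$ both have length one, since $\sum_k|Z_k|=1-\rho^{-N}$. The integral of $G$ over each of these sets is one. Thus $F$ and $F'$ have the same distribution under $dx$, and also under $G\,dx$.

By the homogeneity of $d$,
\begin{align*}
\Delta(G,F)&=\frac{\rho-1}{q}\sum_{k=1}^N\rho^{k\alpha},\\
\Delta(G,F')&=d(1,\rho)\sum_{k=0}^{N-1}\rho^{k\alpha}+\rho^{N\alpha}d(1,\rho^{-N})+\frac{1-\rho^{-N}}q .
\end{align*}
After division by $\rho^{N\alpha}$, these converge as $N\to\infty$ to
$$\frac{\rho-1}{q(1-\rho^{-\alpha})}\qquad\text{and}\qquad\frac{d(1,\rho)}{\rho^\alpha-1}+\frac1p .$$
Since $d(1,\rho)=O((\rho-1)^2)$, the ratio of the two limits tends to $p/(\alpha q)=B/(\alpha A)$ as $\rho\downarrow1$. For suitable $\rho$ and $N$, one of $\Delta(G,F)$ and $\Delta(G,F')$ therefore exceeds $C$ times the other.

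Exchange the names $F$ and $F'$ if necessary. Lemma~\ref{embed} gives step densities $g,f,f'\in\cP$ with $\Pi(g,f)=\Pi(g,f')$ and $D_A(g,f)>C\,D_A(g,f')$. Lemma~\ref{closing}, with $m=1$, turns them into a $C$-cycle.
\end{proof}

An estimator may also examine the candidates jointly, as those in~\cite{Yat,Bar} do. This brings no gain when the right derivative of $\psi$ satisfies
\begin{equation}\label{slow}
\psi'_+(x+1)/\psi'_+(x)\longrightarrow1\qquad\text{as }x\to\infty .
\end{equation}
The condition holds for the logarithm, and for the generators $\log(c+(1-c)x)$, $0<c<1$, of the bridge divergences~\cite{KMB}.

The next two proofs use a two-cell configuration, of the kind used for other losses in~\cite{BKM,MBS}. Fix $r\ge1$ and $y,y'\ge0$. On $[0,2]$, let $G_1$ equal $1$ on $[0,1]$, equal $r$ on $(1,1+1/r]$, and vanish elsewhere. Let $F_2^B$ equal $y$ on $[0,1]$ and $y'$ on $(1,2]$. Let $G_2$ and $F_1$ be the reflections of $G_1$ and $F_2$ about the point $1$. Both $G_1$ and $G_2$ have integral one over each half. With $z=r^{A-1}$,
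\begin{equation}\label{twocell}
\int G_1^{1+\alpha}=1+r^\alpha,\quad\int F_j^{1+\alpha}=y^q+y'^q,\quad\int G_1^AF_2^B=y+zy',\quad\int G_1^AF_1^B=y'+zy .
\end{equation}
The same identities hold with the indices $1$ and $2$ exchanged.

\begin{proposition}\label{logcase}
If the generator satisfies~(\ref{slow}), then $\Call(D_A)=\kappa_A$ for every $A\in(0,1+\alpha)$. In particular, the minimum LDPD estimator has the smallest factor among all estimators, simultaneously for all logarithmic S-divergences with $A,B>0$ and $A+B=1+\alpha$.
\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{upper}. Take $y=1$ and $y'=0$ in~(\ref{twocell}). As $r\to\infty$,
$$\frac{\Delta_{\log}(G_1,F_1)}{\Delta_{\log}(G_1,F_2)}=\frac{\Delta_{\log}(G_2,F_2)}{\Delta_{\log}(G_2,F_1)}=1+\frac{p(1-A)\log r}{\log(1+r^\alpha)}\longrightarrow1+\frac{p(1-A)}{\alpha}=\frac B{\alpha A}.$$
If $A>1$, exchange $F_1$ and $F_2$, so that the limit is $\kappa_A$ in either case. For $1\le C<\kappa_A$ and large $r$, the second part of Lemma~\ref{embed} gives a strong $C$-cycle of length two, with $h=g_1$. Lemma~\ref{shuffle} finishes the proof.
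\end{proof}

For a general generator, joint comparisons can help, but only to a limited extent. Let $\sigma_A$ be the infimum of those $C>1$ for which
\begin{equation}\label{sigma}
(C-r^{A-1})_+^p+(Cr^{A-1}-1)_+^p\le(C-1)^p(1+r^\alpha)\qquad\text{for all }r\ge1 .
\end{equation}

\begin{proposition}\label{idcase}
For every generator and every $A\in(0,1+\alpha)$, we have $\sigma_A\le\Call(D_A)\le\kappa_A$. For the identity generator, $\Call(D_A)=\sigma_A$. For every generator, $\Call(D_A)=1$ if and only if $A=1$, that is, exactly for the FDPD.
\end{proposition}

\begin{proof}
The bound $\kappa_A$ is Proposition~\ref{upper}, and $\sigma_1=\kappa_1=1$. Assume $A\ne1$. At $r=2$ and $C=1$ the left side of~(\ref{sigma}) is positive and the right side is zero, so $\sigma_A>1$ by continuity. We shall use the identity
\begin{equation}\label{young}
\max_{y\ge0}\Big\{wy-\frac{C-1}q\,y^q\Big\}=\frac{w_+^p}{p(C-1)^{p-1}},\qquad C>1 .
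\end{equation}

Let $1<C<\sigma_A$, and take an $r$ at which~(\ref{sigma}) fails. By~(\ref{twocell}),
$$\Delta(G_1,F_1)-C\Delta(G_1,F_2)=(C-z)y+(Cz-1)y'-(C-1)\Big(\frac{y^q+y'^q}q+\frac{1+r^\alpha}p\Big).$$
By~(\ref{young}) this is positive for suitable $y,y'$, and so is its mirror image. Lemma~\ref{embed} gives a strong $C$-cycle for $D_A$, whatever the generator. Hence $\Call(D_A)\ge\sigma_A>1$.

Now let $\varphi$ be the identity and let $C>1$ satisfy~(\ref{sigma}). By Lemma~\ref{hist}, it remains to exclude a strong $C$-cycle. For such a cycle the sum
\begin{equation}\label{cyclesum}
\sum_{j=1}^m\big[D_A(g_j,f_j)-C\,D_A(g_j,f_{j+1})\big]
\end{equation}
is positive. Fix a cell of $(f_1,\dots,f_m)$ with positive measure, and let $s$ be the common average of the $g_j$ on it. On this cell let $y_j=(f_j/s)^B$, and let $z_j=r_j^{A-1}$ be the average of $(g_j/s)^A$.

Then $r_j$ is the power mean of order $A-1$ of $g_j/s$, under the probability measure on the cell proportional to $g_j$. The power mean of order $-1$ equals one, and $-1<A-1<\alpha$. Thus $r_j\ge1$, and the average of $(g_j/s)^{1+\alpha}$ is at least $r_j^\alpha$. The contribution of the cell to~(\ref{cyclesum}), divided by its measure and by $s^{1+\alpha}$, is therefore at most
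$$\sum_j\Big[(Cz_{j-1}-z_j)y_j-\frac{C-1}q\,y_j^q-\frac{C-1}p\,r_j^\alpha\Big].$$
By~(\ref{young}), this is non-positive provided that
\begin{equation}\label{need}
\sum_j(Cz_{j-1}-z_j)_+^p\le(C-1)^p\sum_jr_j^\alpha .
\end{equation}

To prove~(\ref{need}), take indices with $r_i\le r_k$. Apply~(\ref{sigma}) at $r_k/r_i$ and multiply by $z_i^p$. Since $z_i^p=r_i^{1+\alpha-p}\le r_i^\alpha$, we get
\begin{equation}\label{pair}
(Cz_i-z_k)_+^p+(Cz_k-z_i)_+^p\le(C-1)^p(r_i^\alpha+r_k^\alpha).
\end{equation}
The function $x\mapsto x_+^p$ is convex. By the usual exchange argument, the left side of~(\ref{need}) can only increase when the two copies of the sequence $(z_j)$ are put in opposite orders. It is thus at most $\sum_k(Cz_{(k)}-z_{(m+1-k)})_+^p$, where $z_{(1)}\le\dots\le z_{(m)}$. Summing~(\ref{pair}) over the pairs $(z_{(k)},z_{(m+1-k)})$, $1\le k\le m$, and halving gives~(\ref{need}). So no cell contributes a positive amount to~(\ref{cyclesum}), a contradiction.
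\end{proof}

\begin{remark}
The restriction to criteria in Proposition~\ref{minimax} cannot be dropped for all generators. Take $\alpha=1/3$ and $A=B=2/3$, so that $p=2$ and $\kappa_A=3$. With $z=r^{-1/3}\in(0,1]$,
$$1+\frac1z-(2-z)^2-(2z-1)^2=\frac{(1-z)(5z^2-3z+1)}z\ge0 .$$
Hence $\sigma_A\le2$. For this S-divergence, joint comparison of the candidates is strictly better than every criterion.
\end{remark}

\begin{remark}
The guarantees studied here are uniform over $\cP_K$. In the lower bounds, the true density and the candidates oscillate on a scale that depends on $n$. There is no conflict with the consistency or efficiency of kernel-based estimators at a fixed smooth density.
\end{remark}

Propositions~\ref{upper} and~\ref{minimax} settle the optimal factor of criteria for the whole family~(\ref{DA}). For arbitrary estimators we have determined it for the identity and for generators satisfying~(\ref{slow}). For the remaining generators we have shown only that it lies in $[\sigma_A,\kappa_A]$.

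\section{Appendix}

We collect here the four lemmas used above. In the first three, $D$ is density-based and $C\ge1$. The first uses Le Cam's mixture method with a birthday argument, as do the lower bounds in~\cite{BKM,MBS}. To handle criteria, we shuffle the model together with the true density.

\begin{lemma}\label{shuffle}
If there is a $C$-cycle, criteria do not attain $C$. If there is a strong $C$-cycle, arbitrary estimators do not attain $C$.
\end{lemma}

\begin{proof}
We may assume that the cells of the whole family are intervals. Move their endpoints to nearby rationals and rescale $h$ and each $f_j$ to unit mass. Then rescale $g_j$ on each cell occurring in (b), or in its strong form, to restore that condition. By continuity (a) persists. Choose $K$ such that all the densities lie in $\cP_K$. Choose $\varepsilon<1/(2m)$ smaller than all the gaps in (a), and fix any $n$.

Let $N$ be a multiple of all the denominators, and let $\tau$ permute the $N$ equal subintervals of $[0,1]$ uniformly at random. Composition with $\tau$ preserves all values of $D$. In experiment $0$ the sample $X$ is drawn from $h\circ\tau$, and in experiment $j$ from $g_j\circ\tau$. We claim that the total variation distance between the laws of $(X,f_j\circ\tau,f_{j+1}\circ\tau)$ in these two experiments tends to zero as $N\to\infty$.

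Condition on $(f_j\circ\tau,f_{j+1}\circ\tau)$. In experiment $j$, the density of $X$ at $(x_1,\dots,x_n)$ is the conditional mean of $\prod_ig_j(\tau x_i)$. If the $x_i$ lie in distinct subintervals, their images are drawn without replacement from the subintervals of the appropriate cells. The density is then, uniformly, within $o(1)$ of the product of the cell averages of $g_j$. By (b), the same product arises in experiment $0$. The remaining points have measure at most $n^2/N$, and both densities are at most $K^n$. The claim follows.

For any criterion and any outcome, at least one $j$ satisfies $Q(X;f_j\circ\tau)\le Q(X;f_{j+1}\circ\tau)$. For some $j$ this event has probability at least $1/m$ in experiment $0$. For large $N$ it has probability above $\varepsilon$ in experiment $j$, and so also for some fixed $\tau$. Definition~\ref{factor} then fails for the density $g_j\circ\tau$ and the model $\{f_j\circ\tau,f_{j+1}\circ\tau\}$.

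For a strong cycle, the claim holds for $(X,f_1\circ\tau,\dots,f_m\circ\tau)$ by the same proof. Give an estimator the model $\{f_1\circ\tau,\dots,f_m\circ\tau\}$. For some $j$ it returns $f_j\circ\tau$ with probability at least $1/m$ in experiment $0$, and we conclude as before.
\end{proof}

\begin{lemma}\label{hist}
If there is no strong $C$-cycle, then $\Call(D)\le C$.
\end{lemma}

\begin{proof}
Fix $K,M,\varepsilon$. Choose $\delta$ so that moving each argument by at most $\delta$ in $L_1$, within $\cP_K$, changes $D$ by at most $\varepsilon/(2C)$. Given $\cF=\{f_i\}$, partition $[0,1]$ into at most $(K/\delta+1)^M$ sets on which every $f_i$ oscillates by at most $\delta$. Let $\bar f_i$ be the average of $f_i$ over this partition. Among the mass vectors of members of $\cP_K$ on the partition, let $w$ be one nearest in $\ell_1$ to the observed frequencies.

There is an index $j$, depending on the sample only through $w$, such that
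$$D(g',\bar f_j)\le C\min_iD(g',\bar f_i)\qquad\text{for every }g'\in\cP_K\text{ with masses }w.$$
Otherwise each $j$ has an index $i(j)$ and a density $g_j$ with masses $w$ such that $D(g_j,\bar f_j)>C\,D(g_j,\bar f_{i(j)})$. By averaging over a fine refinement, we may take $g_j$ to be a step density. A periodic orbit of $j\mapsto i(j)$ then gives a strong $C$-cycle.

The estimator returns this $f_j$. For large $n$, uniformly in $g$ and $\cF$, the vector $w$ is within $\delta$ of the masses of $g$ with probability at least $1-\varepsilon$. On this event, mix $g$ on each set of the partition with the constant $K$ or $1/K$. This produces $g'\in\cP_K$ with masses $w$ and $\|g-g'\|_1\le\delta$. The choice of $\delta$ gives $D(g,f_j)\le C\min_iD(g,f_i)+\varepsilon$.
\end{proof}

\begin{lemma}\label{closing}
Let $(g_j,f_j,f'_j)$, with $j$ taken modulo $m\ge1$, be triples of step densities in $\cP$ such that
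$$D(g_j,f_j)>C\,D(g_j,f_j')\qquad\text{and}\qquad\Pi(g_j,f'_j)=\Pi(g_{j+1},f_{j+1}).$$
Then there is a $C$-cycle.
\end{lemma}

\begin{proof}
Let $\lambda_j(t,t')$ and $\gamma_j(t,t')$ be the measure and the $g_j$-mass of $\{f_j=t,f_j'=t'\}$. View them as weights on the edges $(j,t)\to(j+1,t')$ of a finite directed graph with $m$ layers. The equality of profiles says that $\lambda$ and $\gamma$ are circulations: at each vertex the inflow equals the outflow.

The length of each simple directed cycle is a multiple of $m$. Let $r$ be a common multiple of these lengths. Let $\Omega$ be the set of closed walks of length $r$ that start in layer $1$, each recorded by its values $(\omega_1,\dots,\omega_r)$, with $\omega_{r+1}=\omega_1$.

Every non-negative circulation $c$ has a lift $\hat c$, by which we mean a measure on $\Omega$ under which $(\omega_k,\omega_{k+1})$ has distribution $c_{k\bmod m}$ for all $k$. For the indicator of a simple cycle, put unit mass on each walk in $\Omega$ that follows it. A general $c$ is a non-negative combination of such indicators.

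The weights $\lambda$ and $\gamma$ have the same support. For small $\theta>0$, therefore,
$$c=\frac{\lambda-\theta\gamma}{1-\theta^2}\qquad\text{and}\qquad c'=\frac{\gamma-\theta\lambda}{1-\theta^2}$$
are non-negative circulations. Then $\hat\lambda=\hat c+\theta\hat c'$ and $\hat\gamma=\hat c'+\theta\hat c$ are lifts of $\lambda$ and $\gamma$. They are probability measures with the same support.

Identify $(\Omega,\hat\lambda)$ with a partition of $[0,1]$. Put $h=d\hat\gamma/d\hat\lambda$ and $\tilde f_k(\omega)=\omega_k$. If $j\equiv k$ modulo $m$, the pair $(\tilde f_k,\tilde f_{k+1})$ has the law of $(f_j,f_j')$. By subdividing its cells, choose a step density $\tilde g_k$ so that $(\tilde g_k,\tilde f_k,\tilde f_{k+1})$ has the law of $(g_j,f_j,f'_j)$. Both $\tilde g_k$ and $h$ give these cells the masses $\gamma_j$. This is a $C$-cycle of length $r$.
\end{proof}

\begin{lemma}\label{embed}
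Fix $\alpha$, $A$, a generator $\varphi$ and a bounded interval $I$. One can assign to each non-negative step function $H$ on $I$ a step density $H^\delta\in\cP$, for all small $\delta>0$, and find numbers $c_\delta>0$, with the following properties.
\begin{itemize}
\item[(i)] If $F$ and $F'$ have the same distribution under $dx$ and under $G\,dx$, then $\Pi(G^\delta,F^\delta)=\Pi(G^\delta,F'^\delta)$.
\item[(ii)] If $G_1$ and $G_2$ have equal integrals over each cell of $(F_1,F_2)$, the same is true of their images.
\item[(iii)] $D_A(G^\delta,F^\delta)/c_\delta\to\Delta(G,F)$ as $\delta\downarrow0$.
\end{itemize}
Under~(\ref{slow}), the assignment can instead be made so that the limit in (iii) is $\Delta_{\log}(G,F)$ whenever $\int G^AF^B>0$.
\end{lemma}

\begin{proof}
Take $s\in[0,1)$ and a step density $b\in\cP$. On $[0,\delta]$, let $H^\delta$ be $\delta^{-s}(H+\delta)$ after an affine change of variable. On $(\delta,1]$, let it be $b$ after an affine change of variable, multiplied by the constant that makes the total mass one. This constant depends on $H$ only through $\int H$. Properties (i) and (ii) follow.

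For (iii) take $s=0$. The function $\varphi$ has a positive derivative outside a countable set, and $\int b^{1+\alpha}$ can take any value in $(1,\infty)$. Choose $b$ so that $\varphi$ is differentiable at $a=\int b^{1+\alpha}$. The normalizing constants are $1+O(\delta)$, so all three integrals in $D_A(G^\delta,F^\delta)$ equal $a+O(\delta)$. Moreover $d(G^\delta,F^\delta)=O(\delta^2)$ on $(\delta,1]$. Since $1/p+1/q=1$,
$$D_A(G^\delta,F^\delta)=\varphi'(a)\int_0^1d(G^\delta,F^\delta)+o(\delta)=\frac{\varphi'(a)\,\delta}{|I|}\,\Delta(G,F)+o(\delta).$$

For the last assertion take $b=1$ and $1/(1+\alpha)<s<1$. The normalizing constants tend to one, and $x_\delta=\log(\delta^{1-s(1+\alpha)}/|I|)$ tends to infinity. The logarithm of each integral in $D_A(G^\delta,F^\delta)$ equals $x_\delta$, plus the logarithm of the corresponding integral for $(G,F)$, plus $o(1)$. By~(\ref{slow}) and the monotonicity of $\psi'_+$,
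$$\frac{\psi(x+u)-\psi(x)}{\psi'_+(x)}\longrightarrow u\qquad\text{as }x\to\infty,$$
uniformly for bounded $u$. The assertion follows with $c_\delta=\psi'_+(x_\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar} Y.~Baraud. Estimator selection with respect to Hellinger-type risks. \emph{Probab. Theory Related Fields}, 151, 2011.

\bibitem{BHHJ} A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 1998.

\bibitem{BL} A.~Basu and B.~G. Lindsay. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. \emph{Ann. Inst. Statist. Math.}, 46, 1994.

\bibitem{Beran} R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.}, 5, 1977.

\bibitem{BKM} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{Conference on Learning Theory}, 2019. arXiv:1902.05876.

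\bibitem{BTV} M.~Broniatowski, A.~Toma and I.~Vajda. Decomposable pseudodistances and applications in statistical estimation. \emph{J. Statist. Plann. Inference}, 142, 2012.

\bibitem{FE} H.~Fujisawa and S.~Eguchi. Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.}, 99, 2008.

\bibitem{Sdiv} A.~Ghosh, I.~R. Harris, A.~Maji, A.~Basu and L.~Pardo. A generalized divergence for statistical inference. \emph{Bernoulli}, 23, 2017.

\bibitem{JB} S.~Jana and A.~Basu. A characterization of all single-integral, non-kernel divergence estimators. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem{JHHB} M.~C. Jones, N.~L. Hjort, I.~R. Harris and A.~Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 2001.

\bibitem{KF} T.~Kanamori and H.~Fujisawa. Affine invariant divergences associated with composite scores and its applications. arXiv:1305.2473.

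\bibitem{KMB} A.~K. Kuchibhotla, S.~Mukherjee and A.~Basu. Statistical inference based on bridge divergences. \emph{Ann. Inst. Statist. Math.}, 71, 2019.

\bibitem{LSD} A.~Maji, A.~Ghosh and A.~Basu. The logarithmic super divergence and asymptotic inference properties. \emph{AStA Adv. Stat. Anal.}, 100, 2016.

\bibitem{MBS} E.~Modak, S.~Balakrishnan and A.~T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

\bibitem{RPKB} S.~Ray, S.~Pal, S.~K. Kar and A.~Basu. Characterizing the functional density power divergence class. \emph{IEEE Trans. Inform. Theory}, 69, 2023. arXiv:2105.06094.

\bibitem{Richter} M.~K. Richter. Revealed preference theory. \emph{Econometrica}, 34, 1966.

\bibitem{GAB} S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Characterization of generalized alpha-beta divergences and associated entropy measures. arXiv:2507.04637.

\bibitem{GAB2} S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

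\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{Yat} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.

\end{thebibliography}

\end{document}
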